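# Optimal Cost of Mean Estimation from Partially Observed Vectors with Variance Reduction and its Application to Rotating Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotating panels and split questionnaires estimate a mean vector while reading only some coordinates of each sampled unit. The question of which coordinates to read together goes back to Jessen (1942) and Patterson (1950). It has been answered for two coordinates, within restricted families of patterns, or numerically with one variable for each of the $2^d-1$ patterns. We solve it for every covariance matrix $\Sigma$ when all entries have the same cost. The number of entries needed for mean squared error $\epsilon^2$ lies between $Q$ and $(\sqrt Q+\sqrt d)^2$, where $Q=(\operatorname{tr}\Sigma^{1/2})^2/\epsilon^2$, and the lower bound covers all adaptive procedures. The upper bound uses a snapshot followed by recursive corrections on patterns drawn from a mixture of determinantal point processes. Releasing the estimates in real time multiplies the leading cost by at most 4. For the classical model with correlations $\rho^{|s-t|}$, Patterson's design is suboptimal for every $\rho\in(0,1)$. As $\rho\to1$, the optimal variance factor is asymptotic to $\frac6{\pi^2}(1-\rho)\log^2\frac1{1-\rho}$, against $\sqrt{8(1-\rho)}$ for that design.

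## 1 Introduction

### 1.1 Background and Organization

Many studies must estimate $d$ correlated means and pay for each number they collect. In a repeated survey, the coordinates are occasions, and a rotation pattern specifies when a respondent is interviewed. In a split questionnaire, they are questions, of which each respondent receives a subset (Raghunathan and Grizzle, 1995). Reading several coordinates of one unit gives accurate differences between means, whereas reading new units gives accurate levels. A design has to balance the two.

Jessen (1942) found the best balance for two occasions. Patterson (1950) treated a long survey with correlations $\rho^{|s-t|}$ in which a respondent who leaves never returns. The best such design replaces half of the sample each time. With $b$ interviews per occasion, its estimate of the current mean has limiting variance $V_{\rm P}/b$, where
$$V_{\rm P}=\frac{2\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}\tag{1}$$
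(Cochran, 1977, Chapter 12). Patterns with gaps are common in practice. They have been compared with one another (Rao and Graham, 1964; McLaren and Steel, 2000), and the best estimator for a given pattern has been studied (Kowalski and Wesołowski, 2015). For a general covariance, allocations are computed from programs with one variable per pattern (Chipperfield and Steel, 2009; Schaden and Ullmann, 2020; Croci et al., 2023). To our knowledge, neither the optimum over all patterns nor an efficient way to attain it was known, even in Patterson's model.

We approach this problem through the work of Kinoshita and Suzuki (2022) on Langevin dynamics. They track an average of $n$ gradients by a full snapshot followed by cheap corrections, in the manner of SVRG (Johnson and Zhang, 2013) or SARAH (Nguyen et al., 2017). Their central step bounds the variance of a correction by a fixed noise term plus a small multiple of the error being tracked. The contraction of the recursion absorbs the second part, so errors do not accumulate. They also find that, with Brownian increments, one difference to an old snapshot obeys the same order of error bound as a chain of consecutive differences. Both lead to a factor $\sqrt n$, which they suggest may be unavoidable.

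If a summand is viewed as a respondent and an iterate as an occasion, these two estimators are rotation designs, and (1) is another square-root law. Their second observation then suggests a way past that law: a long gap is as accurate as many short ones and needs fewer interviews. We therefore mix corrections at all scales, and control the resulting estimator by their absorption argument.

Section 2 states the problem and the algorithm. Section 3 determines the optimal cost, and Section 4 applies it to rotating surveys. Section 5 gives numerical values. All proofs are in the appendices.

### 1.2 Contributions

We determine the number of entries needed to meet any prescribed error bounds on the $d$ means. The result has the exact leading constant, and is within a factor 4 for all values of the parameters. It gives an explicit solution of the allocation problem with $2^d-1$ variables. It also shows that reading coordinates is asymptotically as efficient as taking arbitrary linear measurements.

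We then give a design for real-time estimation whose leading cost is at most four times larger, for every covariance. Finally, we improve on (1) for every $\rho\in(0,1)$ and find the sharp asymptotics of the real-time optimum as $\rho\to1$. Table 1 compares these results with earlier ones.

**Table 1.** Comparison with prior work. The numerical programs also allow unequal costs, which we do not treat.

| Work | Covariance | Patterns | Result |
|---|---|---|---|
| Jessen (1942) | $d=2$ | All | Closed form |
| Patterson (1950) | Autoregressive | No gaps | Real-time factor $\sim\sqrt{8(1-\rho)}$ |
| Kowalski and Wesołowski (2015) | Autoregressive | A given pattern | Best linear estimator |
| Chipperfield and Steel (2009), Schaden and Ullmann (2020), Croci et al. (2023) | Any | All | Program with up to $2^d-1$ variables |
| **Theorem 1** | Any | All, adaptive | Optimal cost and explicit design |
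| **Theorem 2** | Any | All, adaptive | Real-time cost within a factor 4 |
| **Theorem 4** | Autoregressive | All, adaptive | Real-time factor $\sim\frac6{\pi^2}(1-\rho)\log^2\frac1{1-\rho}$ |

### 1.3 Other Related Works

Corrections at many scales are the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Our design can be seen as a version that needs no given hierarchy. Determinantal sampling has been used to round fractional experimental designs (Nikolov et al., 2019), whereas here it produces the fractional optimum itself.

Several ingredients are known, and we include their short proofs. The expected inverse identity (5) is due to Mutný et al. (2020). The domination of a determinantal process by independent trials appears in Launay et al. (2020). The probabilities of those trials are online ridge leverage scores, whose sum is bounded by a log-determinant as in Cohen et al. (2016). Our lower bound uses a trace constraint on information of the kind introduced by Gill and Massar (2000). The convex program (2) and the form of its solution also occur in differential privacy (Denisov et al., 2022).

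For the sampling problem of Kinoshita and Suzuki itself, faster algorithms of a different type are now available (Chen et al., 2026). We make no new claim about that problem.

### 1.4 Notation

We write $[t]=\{1,\dots,t\}$, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean and operator norms. For $S\subseteq[d]$, $\Sigma_S$ is the principal submatrix on $S$. The matrix $J_S$ is $(\Sigma_S)^{-1}$ padded with zeros, with $J_\emptyset=0$ and $\det\Sigma_\emptyset=1$. In $\Sigma_{[t]}^{1/2}$, the submatrix is taken before the square root.

## 2 Preliminaries

### 2.1 Problem Setting

The units are independent, identically distributed vectors $X_1,X_2,\ldots\in\mathbb R^d$ with unknown mean $\mu$. A *procedure* reads entries $X_{ij}$ one at a time, stops, and returns $\hat\mu$. Its choices may be random and may depend on everything read so far. Its *cost* is the expected number of entries read, maximized over the laws allowed by Assumption 1 below.

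**Definition 1.** For $v\in(0,\infty)^d$, let $N(\Sigma,v)$ be the infimum of the costs of procedures with $\mathbb E(\hat\mu_j-\mu_j)^2\le v_j$ for all $j$ and all allowed laws. Let $N^{\rm rt}(\Sigma,v)$ be the same infimum over *real-time* procedures. These can read coordinate $t$ only on occasion $t$, and must release $\hat\mu_t$ at the end of that occasion.

Both quantities will be described by the convex program
$$Q(\Sigma,v)=\min\{\operatorname{tr}(\Sigma C^{-1}):\ C\succ0,\ C_{jj}\le v_j\text{ for all }j\}.\tag{2}$$

The classical *allocation problem* assigns a real number $\xi(S)\ge0$ of units to each nonempty pattern $S$. It minimizes $\sum_S\xi(S)|S|$ subject to the bounds $v$ on the diagonal of $(\sum_S\xi(S)J_S)^{-1}$. This matrix is the covariance of the best linear unbiased estimator.

### 2.2 Algorithms

For $\lambda>0$, define
$$D^\Sigma_\lambda(S)=\frac{\lambda^{-|S|}\det\Sigma_S}{\det(I+\Sigma/\lambda)},\qquad p_t(\lambda)=1-\lambda\big[(\Sigma_{[t]}+\lambda I)^{-1}\big]_{tt}.$$
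The first expression is the law of a determinantal point process, which can be sampled in $O(d^3)$ operations (Kulesza and Taskar, 2012). The parameter $\lambda$ is a scale: small values give long patterns and large values give short ones.

**Algorithm 1** (determinantal version / real-time version).

1. Input $\Sigma$, integers $m,n\ge1$, and $a>0$. Set
$$\beta=\frac m{m+1},\qquad J=(\Sigma+a\Sigma^{1/2})^{-1},\qquad C_i=(m\Sigma^{-1}+i\beta J)^{-1}.$$
2. *Snapshot.* Read $m$ units completely and let $\hat\mu^{(0)}$ be their average.
3. *Corrections.* For $i=1,\dots,n$, take a new unit $X$ and a standard Cauchy variable $Y$, and set $\lambda=a^2Y^2$.
   - In the determinantal version, draw $S\sim D^\Sigma_\lambda$.
   - In the real-time version, put each $t$ in $S$ independently with probability $p_t(\lambda)$.

   Read the entries of $X$ in $S$ and set
$$\hat\mu^{(i)}=\hat\mu^{(i-1)}+\beta C_{i-1}J_S\big(X-\hat\mu^{(i-1)}\big).\tag{3}$$
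4. In the determinantal version, return $\hat\mu^{(n)}$. In the real-time version, on occasion $t$, run (3) on the first $t$ coordinates of the same units, with $\Sigma_{[t]}$ and $S\cap[t]$ in place of $\Sigma$ and $S$. Release the last coordinate.

A unit with an empty pattern is never contacted. *Running with weights $W$*, for a positive diagonal matrix $W$, means applying the algorithm to $W^{1/2}X$ and $\Gamma=W^{1/2}\Sigma W^{1/2}$, and then undoing the scaling.

### 2.3 Assumptions

**Assumption 1.** The covariance of a unit is at most $\Sigma$ in the order $\preceq$, where $\Sigma\succ0$ is known. The mean is arbitrary.

No other condition on the law is needed. In particular, sampling with replacement from a finite population is covered. Section 4 uses one more condition.

**Assumption 2.** $\Sigma_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{\mathrm i(s-t)\omega}\,d\omega$, where the spectral density $f$ is even, bounded, and bounded away from zero.

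## 3 Main Results

The results of this section are proved in Appendices A and B.

### 3.1 Optimal Cost

**Theorem 1.** Under Assumption 1, with $Q=Q(\Sigma,v)$,
$$\max\{Q,d\}\le N(\Sigma,v)\le(\sqrt Q+\sqrt d)^2 .$$
The lower bound $Q$ remains valid if a query may return any linear functional of one unit. If $C$ solves (2), then $W=C^{-1}\Sigma C^{-1}$ is diagonal, and the upper bound is attained by the determinantal version of Algorithm 1 with weights $W$.

In the allocation problem there is no lower-order term.

**Corollary 1.1.** The allocation problem has value exactly $Q(\Sigma,v)$. With $W$ as above and $\Gamma=W^{1/2}\Sigma W^{1/2}$, an optimal allocation is
$$\xi(S)=\frac1\pi\int_0^\infty D_\lambda^\Gamma(S)\,\frac{d\lambda}{\sqrt\lambda}.$$

For the total error, no program needs to be solved.

**Corollary 1.2.** Let $Q=(\operatorname{tr}\Sigma^{1/2})^2/\epsilon^2$. The least cost of ensuring $\mathbb E\|\hat\mu-\mu\|^2\le\epsilon^2$ lies between $\max\{Q,d\}$ and $(\sqrt Q+\sqrt d)^2$.

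For two occasions with unit variances and correlation $\rho$, we have $(\operatorname{tr}\Sigma^{1/2})^2=2(1+\sqrt{1-\rho^2})$, which recovers Jessen's result. With unit variances in general, complete observation and independent samples for each coordinate both cost $d^2/\epsilon^2$. The optimum can be smaller by a factor approaching $d$.

The theorem also applies when $d$ grows with the precision. For a discretized Brownian path, $\Sigma_{st}=\min(s,t)/d$ has eigenvalues $\big(4d\sin^2\frac{(2k-1)\pi}{4d+2}\big)^{-1}$, $k\in[d]$. Hence $\operatorname{tr}\Sigma^{1/2}\sim\sqrt d\log(d)/\pi$. With $d=\lceil\epsilon^{-2}\rceil$, an average squared error of $\epsilon^2$ per coordinate costs $(4/\pi^2+o(1))\,\epsilon^{-2}\log^2(1/\epsilon)$. The squared logarithm familiar from multilevel Monte Carlo is therefore necessary in this model.

**Proof Sketch.** Each entry read adds one to the trace of $\Sigma$ times the information matrix, which gives the lower bound. After rescaling, equality requires the information to be $\Sigma^{-1/2}$. A determinantal pattern has expected information $(\Sigma+\lambda I)^{-1}$, and $\Sigma^{-1/2}$ is a positive mixture of these matrices. Random patterns also add noise proportional to the current error. The snapshot makes this noise at most $1/m$ of the sampling noise, so the recursion absorbs it. Balancing the cost $md$ against the loss $Q/m$ gives the result.

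**Remark 1.** The parameter $a$ controls the number of units. Taking $a=n\operatorname{tr}\Sigma^{1/2}/B$ in Lemma A.3 and (6), the algorithm uses $m+n$ units, has cost at most $md+B$, and satisfies
$$\mathbb E\|\hat\mu-\mu\|^2\le\Big(1+\frac1m\Big)\Big(\frac{\operatorname{tr}\Sigma}n+\frac{(\operatorname{tr}\Sigma^{1/2})^2}B\Big).$$
The first term is the error of observing $n$ units completely.

**Remark 2.** A pilot sample can replace knowledge of $\Sigma$. Since $Q$ is monotone and homogeneous in $\Sigma$, any matrix between $\Sigma$ and $(1+\eta)\Sigma$ may be used, at the price of a factor $1+\eta$ in $Q$. For Gaussian units with covariance $\Sigma$ and $\eta\le1$, such a matrix is obtained with probability $1-2e^{-d}$ from $O(d/\eta^2)$ complete units (Davidson and Szarek, 2001). On this event the leading constant is preserved when $Q/d^2\to\infty$ and $\eta\to0$ slowly.

### 3.2 Estimation in Real Time

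Define $h_t(\Sigma)=\big[\Sigma_{[t]}^{1/2}\big]_{tt}$.

**Theorem 2.** Under Assumption 1, run the real-time version of Algorithm 1 with $a=\beta n\ge\|\Sigma\|$. On occasion $t$ it reads at most $m+(1+1/m)h_t(\Sigma)$ entries in expectation, and $\mathbb E(\hat\mu_t-\mu_t)^2\le h_t(\Sigma)$. Moreover,
$$\sum_{t=1}^dh_t(\Sigma)\le2\operatorname{tr}\Sigma^{1/2}.$$

The precision is set through the weights, which can be chosen one occasion at a time.

**Corollary 2.1.** With $Q=Q(\Sigma,v)$,
$$\max\{Q,d\}\le N^{\rm rt}(\Sigma,v)\le(2\sqrt Q+\sqrt d)^2 .$$

This design is simple to carry out. Each respondent receives one random number $\lambda$, and independent coin flips then decide the interviews.

## 4 Some Applications to Rotating Surveys

For a long stationary survey, the usual criterion is the variance multiplied by the number of interviews per occasion. For scalar $v$, define
$$V=\limsup_{d\to\infty}\ \limsup_{v\to0}\frac{v\,N(\Sigma,v\mathbf 1)}d,$$
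and define $V^{\rm rt}$ in the same way from $N^{\rm rt}$. Thus $V$ allows estimates to be revised using later data, and $V^{\rm rt}$ is the quantity to compare with (1). The proofs are in Appendix C.

**Theorem 3.** Under Assumptions 1 and 2,
$$V=\Big(\frac1{2\pi}\int_{-\pi}^\pi\sqrt{f(\omega)}\,d\omega\Big)^2,\qquad V\le V^{\rm rt}\le4V.$$

**Corollary 3.1.** Let $\Sigma_{st}=\rho^{|s-t|}$ with $0<\rho<1$. Let $K$ and $E$ be the complete elliptic integrals of the first and second kind with modulus $\rho$. Then
$$V=\frac4{\pi^2}(1-\rho^2)K^2,\qquad V^{\rm rt}\le U:=\frac{16}{\pi^2}(1-\rho^2)\Big(\frac{K-E}{\rho^2}\Big)^2<V_{\rm P}.$$

**Analysis under strong correlation.** As $\rho\to1$, the real-time optimum can be found with its constant.

**Theorem 4.** For $\Sigma_{st}=\rho^{|s-t|}$, as $\rho\to1$,
$$V^{\rm rt}=\Big(\frac6{\pi^2}+o(1)\Big)(1-\rho)\log^2\frac1{1-\rho}=(3+o(1))V.$$
This is attained by a design in which a respondent returns after $k$ occasions with probability proportional to $1/k$, for $k$ up to about $1/(1-\rho)$.

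Hence $V_{\rm P}/V^{\rm rt}\to\infty$. An asymptotically optimal design spends equal shares of its budget on all scales of gaps, from the consecutive differences of SARAH to the long differences of SVRG. The theorem also shows that the factor 4 in front of $Q$ in Corollary 2.1 cannot be lowered below 3.

## 5 Numerical Illustration

Table 2 evaluates the formulas above, with no simulation involved. The real-time gain guaranteed by Corollary 3.1 is about 5% at $\rho=0.9$ and exceeds a factor 2 at $\rho=0.999$.

**Table 2.** Variance times the number of interviews per occasion.

| $\rho$ | Patterson, $V_{\rm P}$ | Algorithm 1 in real time, bound $U$ | Optimum with revisions, $V$ |
|---|---|---|---|
| 0.9 | 0.607 | 0.577 | 0.400 |
| 0.99 | 0.247 | 0.182 | 0.091 |
| 0.999 | 0.086 | 0.040 | 0.016 |

## 6 Discussion and Conclusion

Our results assume that all entries cost the same and that there is no hard limit on the length of a pattern. The optimal design gives long patterns to some units. The error criteria concern the individual means, so designs aimed at contrasts, such as monthly changes, are not covered. For real-time estimation with a general covariance, we locate the best universal factor only between 3 and 4.

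Within this model, the design problem has an explicit solution. A snapshot followed by recursive corrections at all scales attains the optimal leading cost for every covariance. For repeated surveys, the square-root law (1) comes from forbidding gaps, and allowing them makes the variance nearly linear in $1-\rho$.

## References

- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- J. Chipperfield and D. Steel (2009). Design and estimation for split questionnaire surveys. *Journal of Official Statistics* 25.
- W. G. Cochran (1977). *Sampling Techniques*, third edition. Wiley.
- M. B. Cohen, C. Musco and J. Pachocki (2016). Online row sampling. *APPROX*.
- M. Croci, K. Willcox and S. Wright (2023). Multi-output multilevel best linear unbiased estimators via semidefinite programming. *Computer Methods in Applied Mechanics and Engineering* 413.
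- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith and A. Thakurta (2022). Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.
- R. Gill and S. Massar (2000). State estimation for large ensembles. *Physical Review A* 61.
- S. Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- R. J. Jessen (1942). Statistical investigation of a sample survey for obtaining farm facts. *Iowa Agricultural Experiment Station Research Bulletin* 304.
- R. Johnson and T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Y. Kinoshita and T. Suzuki (2022). Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*.
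- J. Kowalski and J. Wesołowski (2015). Exploring recursion for optimal estimators under cascade rotation. *Survey Methodology* 41.
- A. Kulesza and B. Taskar (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning* 5.
- C. Launay, B. Galerne and A. Desolneux (2020). Exact sampling of determinantal point processes without eigendecomposition. *Journal of Applied Probability* 57.
- C. McLaren and D. Steel (2000). The impact of different rotation patterns on the sampling variance of seasonally adjusted and trend estimates. *Survey Methodology* 26.
- M. Mutný, M. Dereziński and A. Krause (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*.
- L. Nguyen, J. Liu, K. Scheinberg and M. Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- A. Nikolov, M. Singh and U. Tantipongpipat (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*.
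- H. D. Patterson (1950). Sampling on successive occasions with partial replacement of units. *Journal of the Royal Statistical Society B* 12.
- T. Raghunathan and J. Grizzle (1995). A split questionnaire survey design. *Journal of the American Statistical Association* 90.
- J. N. K. Rao and J. Graham (1964). Rotation designs for sampling on repeated occasions. *Journal of the American Statistical Association* 59.
- D. Schaden and E. Ullmann (2020). On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* 8.

## A Proof of Theorem 1 and Corollaries 1.1 and 1.2

### A.1 Preparation for the Proof

We use three elementary facts. For $x>0$, a standard Cauchy variable $Y$, and $C\succ0$,
$$\frac1\pi\int_0^\infty\frac{d\lambda}{(x+\lambda)\sqrt\lambda}=\frac1{\sqrt x},\qquad \mathbb E\frac1{x+a^2Y^2}=\frac1{x+a\sqrt x},\qquad(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(\Sigma C^{-1})\operatorname{tr}C.\tag{4}$$
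The last is the Cauchy–Schwarz inequality for $\Sigma^{1/2}C^{-1/2}$ and $C^{1/2}$.

**Lemma A.1.** The matrix $\Pi_S=\Sigma^{1/2}J_S\Sigma^{1/2}$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_j:j\in S\}$. In particular, $\operatorname{tr}(\Sigma J_S)=|S|$, and $J_R\preceq J_S$ for $R\subseteq S$.

*Proof.* If $A$ has these vectors as columns, then $A^\top A=\Sigma_S$ and $\Pi_S=A(A^\top A)^{-1}A^\top$. ∎

**Lemma A.2.** For $S\sim D^\Sigma_\lambda$,
$$\mathbb EJ_S=(\Sigma+\lambda I)^{-1}.\tag{5}$$
In the determinantal version of Algorithm 1,
$$\mathbb EJ_S=J,\qquad\mathbb E|S|\le\operatorname{tr}\Sigma^{1/2}/a.\tag{6}$$

*Proof.* Differentiate $\det(I+A/\lambda)=\sum_S\lambda^{-|S|}\det A_S$ at $A=\Sigma$ in the direction $xx^\top$. This gives
$$\det(I+\Sigma/\lambda)\,x^\top(\Sigma+\lambda I)^{-1}x=\sum_S\lambda^{-|S|}\det(\Sigma_S)\,x^\top J_Sx,$$
which is (5). Averaging over $\lambda=a^2Y^2$ and using (4) gives $\mathbb EJ_S=J$. By Lemma A.1, $\mathbb E|S|=\operatorname{tr}(\Sigma J)\le\operatorname{tr}\Sigma^{1/2}/a$. ∎

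The next lemma adapts the absorption argument of Kinoshita and Suzuki (2022). The error matrix takes the place of their KL divergence.

**Lemma A.3.** Suppose that the patterns in (3) are independent of each other and of the units, and that $\mathbb EJ_S\succeq J$. Here $J\succeq0$ may be any matrix used to define the $C_i$. Then
$$\mathbb E(\hat\mu^{(i)}-\mu)(\hat\mu^{(i)}-\mu)^\top\preceq C_i\qquad(0\le i\le n).$$
If $J=(\Sigma+a\Sigma^{1/2})^{-1}$ and $a=\beta n\ge\|\Sigma\|$, then $C_n\preceq\Sigma^{1/2}$.

*Proof.* The claim holds for $i=0$ because $C_0=\Sigma/m$. Assume it for $i-1$, and put
$$e=\Sigma^{-1/2}(\hat\mu^{(i-1)}-\mu),\quad z=\Sigma^{-1/2}(X-\mu),\quad G=\Sigma^{-1/2}C_{i-1}\Sigma^{-1/2},\quad M=\mathbb E\Pi_S.$$
The new error is $e'=(I-\beta G\Pi_S)e+\beta G\Pi_Sz$. The variables $e,z,S$ are independent, with $\mathbb Ez=0$, $\mathbb Ezz^\top\preceq I$ and $\mathbb Eee^\top\preceq G$. Hence
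$$\mathbb Ee'e'^\top\preceq G-2\beta GMG+\beta^2G\,\mathbb E[\Pi_S(I+G)\Pi_S]\,G.$$
In the last term, $I$ is the sampling noise and $G$ is the contribution of the current error. Since $G\preceq I/m$, we have $I+G\preceq I/\beta$. That term is therefore at most $\beta GMG$, and
$$\mathbb Ee'e'^\top\preceq G-\beta GMG\preceq(G^{-1}+\beta M)^{-1}\preceq\Sigma^{-1/2}C_i\Sigma^{-1/2}.$$
The second inequality is $I-A\preceq(I+A)^{-1}$ for $A=\beta G^{1/2}MG^{1/2}$. The third uses $M\succeq\Sigma^{1/2}J\Sigma^{1/2}$.

For the last claim, let $\sigma^2\le a$ be an eigenvalue of $\Sigma$. The corresponding eigenvalue of $C_n^{-1}$ is
$$\frac m{\sigma^2}+\frac a{\sigma(\sigma+a)}=\frac1\sigma+\frac m{\sigma^2}-\frac1{\sigma+a}\ge\frac1\sigma.\qquad∎$$

**Lemma A.4.** Let $\mu\sim\mathcal N(0,\tau I)$ and, given $\mu$, let the units be $\mathcal N(\mu,\Sigma)$. Consider any adaptive procedure whose queries are linear functionals of single units. At any almost surely finite stopping time, the posterior of $\mu$ is Gaussian with precision
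$$\Lambda=I/\tau+\sum_lg_lg_l^\top,\qquad g_l^\top\Sigma g_l=1,$$
with at most one term per query. If the expected number of queries is at most $B$, then $C=\mathbb E\Lambda^{-1}$ satisfies
$$\mathbb E(\hat\mu-\mu)(\hat\mu-\mu)^\top\succeq C,\qquad\operatorname{tr}(\Sigma C^{-1})\le B+\operatorname{tr}\Sigma/\tau.\tag{7}$$

*Proof.* Include the internal randomness of the procedure in its history. Orthogonalize each query against the earlier queries to the same unit, in the inner product $x^\top\Sigma y$. If the result is zero, the answer is already known and the query can be dropped. Otherwise normalize it to a vector $g$, which is determined by the history. The answer is then equivalent to $g^\top X_i$.

By induction, given $\mu$ and the history, the units are independent Gaussians conditioned on the linear equations seen so far. Thus $g^\top X_i$ has conditional law $\mathcal N(g^\top\mu,1)$, and Bayes' rule adds $gg^\top$ to the precision. The decision to stop depends only on the history and does not change the posterior.

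Given the history, the error matrix of any estimate is at least $\Lambda^{-1}$, which proves the first part of (7). Operator convexity of the inverse gives $C^{-1}\preceq\mathbb E\Lambda$, which proves the second. ∎

### A.2 Main Proof

**Proof of Theorem 1.** *Lower bounds.* Take a procedure that meets the bounds $v$ with cost $B$. By (7), the matrix $C$ is feasible in (2), so $Q\le B+\operatorname{tr}\Sigma/\tau$. Let $\tau\to\infty$.

Now consider entry queries. Suppose that, under some allowed law, coordinate $j$ is never read on an event of positive probability. Shifting $\mu_j$ changes neither this event nor the output on it, so the error in coordinate $j$ is unbounded. Hence every coordinate is read almost surely, and $B\ge d$.

*Upper bound.* The feasible set of (2) is bounded, and the objective tends to infinity as $C$ becomes singular. So a minimizer $C$ exists. Its off-diagonal entries can be perturbed freely, and the gradient of the objective is $-C^{-1}\Sigma C^{-1}=-W$. Thus $W$ is diagonal, and it is positive definite. From $\Sigma=CWC$ we get $\Gamma=(W^{1/2}CW^{1/2})^2$. Therefore
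$$\Gamma^{1/2}=W^{1/2}CW^{1/2},\qquad\operatorname{tr}\Gamma^{1/2}=\operatorname{tr}(WC)=Q.\tag{8}$$

Run Algorithm 1 with weights $W$ and
$$m=\lceil\sqrt{Q/d}\,\rceil,\qquad n=\lceil\|\Gamma\|/\beta\rceil\le2Q^2+1,\qquad a=\beta n.$$
By Lemmas A.2 and A.3, the error matrix is at most $\Gamma^{1/2}$ in the rescaled coordinates. By (8), it is at most $C$ in the original ones. By (6), the cost is at most
$$md+nQ/a=md+(1+1/m)Q\le Q+2\sqrt{Qd}+d.\qquad∎$$

**Proof of Corollary 1.1.** For a feasible allocation, $C'=(\sum_S\xi(S)J_S)^{-1}$ is feasible in (2). By Lemma A.1, the cost is $\operatorname{tr}(\Sigma C'^{-1})\ge Q$.

The stated allocation is finite, since $D^\Gamma_\lambda(S)\le\min\{1,O(1/\lambda)\}$ for $S\ne\emptyset$. By (4) and (5), its information in the rescaled coordinates is $\Gamma^{-1/2}$. By (8), its covariance in the original coordinates is $C$, and its cost is $Q$. ∎

**Proof of Corollary 1.2.** For the lower bound, (7) gives $\operatorname{tr}C\le\epsilon^2$, and (4) then gives $\operatorname{tr}(\Sigma C^{-1})\ge Q$. The bound $d$ follows as before. For the upper bound, let $C=\epsilon^2\Sigma^{1/2}/\operatorname{tr}\Sigma^{1/2}$ and $v_j=C_{jj}$. Then $\sum_jv_j=\epsilon^2$ and $Q(\Sigma,v)\le\operatorname{tr}(\Sigma C^{-1})=Q$, so Theorem 1 applies. ∎

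## B Proof of Theorem 2 and Corollary 2.1

### B.1 Preparation for the Proof

By Cramer's rule,
$$1-p_s(\lambda)=\frac{\det(I+\Sigma_{[s-1]}/\lambda)}{\det(I+\Sigma_{[s]}/\lambda)}.\tag{9}$$
Thus $p_s(\lambda)$ is the probability that $s$ belongs to a set with law $D_\lambda^{\Sigma_{[s]}}$.

**Lemma B.1.** Fix $\lambda$ and $t$. If $S\subseteq[t]$ contains each $s$ independently with probability $p_s(\lambda)$, then $\mathbb EJ_S\succeq(\Sigma_{[t]}+\lambda I)^{-1}$ as $t\times t$ matrices.

*Proof.* Let $R\sim D_\lambda^{\Sigma_{[t]}}$, and reveal it in the order $t,t-1,\dots,1$. Condition on $R\cap\{s+1,\dots,t\}=A$. Let $\Sigma'\preceq\Sigma_{[s]}$ be the Schur complement of $\Sigma_A$ in $\Sigma_{[s]\cup A}$. For $F\subseteq[s]$, we have $\det\Sigma_{F\cup A}=\det\Sigma_A\det\Sigma'_F$. Hence $R\cap[s]$ has conditional law $D_\lambda^{\Sigma'}$, and the conditional probability of $s\in R$ is
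$$1-\lambda[(\Sigma'+\lambda I)^{-1}]_{ss}\le p_s(\lambda).$$
Using one uniform variable per index for both sets gives a coupling with $R\subseteq S$. Lemma A.1 and (5) finish the proof. ∎

### B.2 Main Proof

**Proof of Theorem 2.** Average Lemma B.1 over $\lambda=a^2Y^2$. By (4),
$$\mathbb EJ_{S\cap[t]}\succeq\big(\Sigma_{[t]}+a\Sigma_{[t]}^{1/2}\big)^{-1}.$$
Since $a=\beta n\ge\|\Sigma_{[t]}\|$, Lemma A.3 bounds the error matrix on occasion $t$ by $\Sigma_{[t]}^{1/2}$. Its last diagonal entry is $h_t$.

Next, $p_t(\lambda)=[\Sigma_{[t]}(\Sigma_{[t]}+\lambda I)^{-1}]_{tt}$. Therefore (4) gives
$$\mathbb E\,p_t(a^2Y^2)\le\frac{h_t}a,\qquad h_t=\frac1\pi\int_0^\infty p_t(\lambda)\frac{d\lambda}{\sqrt\lambda}.\tag{10}$$
The expected number of entries read on occasion $t$ is thus at most $m+nh_t/a=m+(1+1/m)h_t$.

Finally, (9) and $p\le-\log(1-p)$ give $\sum_tp_t(\lambda)\le\log\det(I+\Sigma/\lambda)$. Integrating the first identity of (4) in $x$ gives
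$$\frac1\pi\int_0^\infty\log(1+x/\lambda)\frac{d\lambda}{\sqrt\lambda}=2\sqrt x .$$
Summing over the eigenvalues of $\Sigma$ proves $\sum_th_t\le2\operatorname{tr}\Sigma^{1/2}$. ∎

**Proof of Corollary 2.1.** The lower bound follows from Theorem 1. For the upper bound, let $W=\operatorname{diag}(w)$. The quantity $h_t(\Gamma)$ is continuous and depends only on $w_1,\dots,w_t$. Jensen's inequality gives $[A^{-1}]_{tt}^{-1/2}\le[A^{1/2}]_{tt}\le A_{tt}^{1/2}$ for $A\succ0$. Hence
$$\sqrt{w_t/[\Sigma_{[t]}^{-1}]_{tt}}\le h_t(\Gamma)\le\sqrt{w_t\Sigma_{tt}}.$$
By the intermediate value theorem, we can successively choose $w_t>0$ with $h_t(\Gamma)=w_tv_t$. With these weights, Theorem 2 gives the error bounds $v_t$.

Put $H=\sum_th_t(\Gamma)=\sum_tw_tv_t$, and let $C$ solve (2). Applying the last inequality of (4) to $\Gamma$ and $W^{1/2}CW^{1/2}$ gives $(\operatorname{tr}\Gamma^{1/2})^2\le QH$. By Theorem 2, $H\le2\sqrt{QH}$, so $H\le4Q$. With $m=\lceil\sqrt{H/d}\,\rceil$, the cost is at most $md+(1+1/m)H\le(\sqrt H+\sqrt d)^2$. ∎

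## C Proof of Theorems 3 and 4 and Corollary 3.1

### C.1 Preparation for the Proof

In this subsection $\Sigma_{st}=\rho^{|s-t|}$. We use the identity
$$\int_0^\infty\log^2(1+1/x)\,dx=\int_1^\infty\frac{\log^2r}{(r-1)^2}\,dr=\sum_{k\ge1}\frac2{k^2}=\frac{\pi^2}3.\tag{11}$$

By the Markov property, an interview on occasion $s$ of a unit last seen on occasion $s-k$ has the vector
$$g=\frac{e_s-\rho^ke_{s-k}}{\sqrt{1-\rho^{2k}}}\tag{12}$$
in Lemma A.4. A first interview has $g=e_s$, which we regard as the case $k=\infty$. By Lemma A.1, $J_S$ is the sum of $gg^\top$ over the interviews in $S$.

For upper bounds on $V^{\rm rt}$, any fixed number $t_0$ of initial occasions may be ignored. Separate sample means handle them with $t_0\lceil1/v\rceil$ entries, which does not affect the limit.

**Lemma C.1.** Let $\theta=(\theta_j)_{j\ge0}$ be finitely supported with $\theta_0=1$. Define
$$\mathcal E_k=\sum_{j\ge0}\frac{(\theta_j-\rho^k\theta_{j+k})^2}{1-\rho^{2k}},\qquad\mathcal E_\infty=\|\theta\|^2 .$$
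Then $vN^{\rm rt}(\Sigma,v\mathbf 1)/d\ge1/\sup_{1\le k\le\infty}\mathcal E_k$ for all $d$ and $v$.

*Proof.* Take a real-time procedure with errors at most $v$ and cost $B$. Let $\Lambda_t$ be the precision of Lemma A.4 at the end of occasion $t$. Define $x^{(t)}\in\mathbb R^d$ by $x^{(t)}_s=\theta_{t-s}$ for $s\le t$, and zero otherwise. Since $x^{(t)}_t=1$, the Cauchy–Schwarz and Jensen inequalities give
$$v\ge\mathbb E[\Lambda_t^{-1}]_{tt}\ge1\big/\mathbb E\big[x^{(t)\top}\Lambda_tx^{(t)}\big].$$
By (12), an interview with gap $k$ contributes at most $\mathcal E_k$ to $\sum_tx^{(t)\top}\Lambda_tx^{(t)}$. Hence $d/v\le d\|\theta\|^2/\tau+B\sup_k\mathcal E_k$. Let $\tau\to\infty$. ∎

**Lemma C.2.** Let $b_1,\dots,b_L\ge0$ and $b_\infty>0$ sum to one. Suppose that every $\theta=(\theta_0,\dots,\theta_L)$ with $\theta_0=1$ satisfies
$$\mathcal F(\theta):=b_\infty\|\theta\|^2+\sum_{0\le i<j\le L}b_{j-i}\frac{(\theta_i-\rho^{j-i}\theta_j)^2}{1-\rho^{2(j-i)}}\ge\frac1u.$$
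Then $V^{\rm rt}\le u$.

*Proof.* Set $b_k=0$ for finite $k>L$, and define an allocation $\xi$ as follows. A mass $1-\sum_{k<s}b_k\ge b_\infty$ of new units enters on occasion $s$. After each interview, a unit returns $k$ occasions later with probability $b_k$ and leaves with probability $b_\infty$. By induction, mass one is interviewed on every occasion, so $\sum_S\xi(S)|S|=d$.

Let $A_t=\sum_S\xi(S)J_{S\cap[t]}$. By (12), $A_t\succeq b_\infty I$. For $t>L$, we also have $x^\top A_tx\ge\mathcal F(x_t,\dots,x_{t-L})$. Consequently,
$$[A_t^{-1}]_{tt}=1\big/\min_{x_t=1}x^\top A_tx\le u.$$

Let $Z$ be the total mass of $\xi$. Take $m=\lceil v^{-1/2}\rceil$, and draw $n=\lceil uZ/(\beta v)\rceil$ patterns from $\xi/Z$. Lemma A.3 with $J=A_t/Z$ gives error at most $v$ on every occasion $t>L$. The cost is $md+nd/Z=(1+o(1))ud/v$ as $v\to0$. ∎

**Lemma C.3.** For $\theta=(\theta_0,\dots,\theta_L)$, let
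$$\mathcal B(\theta)=\sum_{0\le i<j\le L}\frac{(\theta_i-\theta_j)^2}{(j-i)^2}.$$
Consider any sequence of such vectors with $L\to\infty$, $\theta_0=1$, $\mathcal B(\theta)\to0$ and $\|\theta\|^2=o(L)$. Then $\liminf\mathcal B(\theta)\log L\ge\pi^2/3$.

*Proof.* Write $\theta(x)=\theta_{\lfloor x\rfloor}$. Fix $1<r_0<r_1$ and $x_0\ge1$ with $\eta:=1/((r_0-1)x_0)\le1$. If $x\ge x_0$ and $y\ge r_0x$, then $1\le\lfloor y\rfloor-\lfloor x\rfloor\le(1+\eta)(y-x)$. Writing the sum as a double integral and substituting $y=rx$ gives
$$(1+\eta)^2\mathcal B(\theta)\ge\int_{r_0}^{r_1}\frac{dr}{(r-1)^2}\int_{x_0}^{L/r}\big(\theta(x)-\theta(rx)\big)^2\frac{dx}x.\tag{13}$$
For fixed $j$, we have $(1-\theta_j)^2\le j^2\mathcal B(\theta)\to0$. Also $\int_{L/r}^L|\theta(x)|\,dx/x\le r\|\theta\|/\sqrt L\to0$. Therefore, uniformly in $r\in[r_0,r_1]$,
$$\int_{x_0}^{L/r}\big(\theta(x)-\theta(rx)\big)\frac{dx}x=\int_{x_0}^{rx_0}\theta(x)\frac{dx}x-\int_{L/r}^L\theta(x)\frac{dx}x=\log r+o(1).$$
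By Cauchy–Schwarz, the inner integral in (13) is at least $(\log r+o(1))^2/\log L$. Let $L\to\infty$, then $x_0\to\infty$, and then $r_0\to1$ and $r_1\to\infty$. Identity (11) gives the claim. ∎

### C.2 Main Proof

**Proof of Theorem 3.** Let $T(u)$ be the $d\times d$ Toeplitz matrix with symbol $u$, so that $\Sigma=T(f)$. Put $\kappa=\frac1{2\pi}\int\sqrt f$. Since $T(u)$ is a compression of multiplication by $u$,
$$T(\sqrt f)^2\preceq T(f),\qquad T(\sqrt f)^{-1}\preceq T(1/\sqrt f).$$
The first inequality gives $\operatorname{tr}\Sigma^{1/2}\ge d\kappa$. By (4), $Q(\Sigma,v\mathbf 1)\ge d\kappa^2/v$.

The matrix $C=(v/\kappa)T(\sqrt f)$ is feasible in (2). The second inequality therefore gives, with $u=1/\sqrt f$,
$$\frac{vQ}d\le\frac\kappa d\operatorname{tr}\big(T(f)T(u)\big)=\kappa\sum_{|k|<d}\Big(1-\frac{|k|}d\Big)\hat f_k\hat u_{-k}\longrightarrow\kappa^2 .$$
The limit follows from dominated convergence and Parseval's identity. Since $vQ$ does not depend on $v$, Theorem 1 and Corollary 2.1 give both claims. ∎

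**Proof of Corollary 3.1.** Put $s=\sqrt{1-\rho^2}$. Here $\sqrt f=s/|1-\rho e^{\mathrm i\omega}|$. Applying Parseval's identity to $(1-\rho e^{\mathrm i\omega})^{-1/2}$ gives
$$\kappa=s\sum_{k\ge0}\binom{2k}k^2\Big(\frac\rho4\Big)^{2k}=\frac{2sK}\pi,$$
which is the formula for $V$.

To compute $h_t$, observe a Gaussian sequence with covariance $\Sigma$ in independent Gaussian noise of variance $\lambda$. Let $u_t$ be the variance of its $t$-th value given the earlier observations. By (9), $1-p_t(\lambda)=\lambda/(u_t+\lambda)$. Gaussian conditioning gives
$$u_1=1,\qquad u_{t+1}=s^2+\frac{\rho^2\lambda u_t}{u_t+\lambda}.$$
This map is increasing and $u_2\le u_1$, so $u_t$ and $p_t$ decrease. By the fixed-point equation, the limit $q$ of $1-p_t$ satisfies
$$\lambda=\lambda(q):=\frac{s^2q}{(1-q)(1-\rho^2q)},$$
which is an increasing bijection from $(0,1)$ to $(0,\infty)$. By (10), Fubini's theorem and the substitution $q=\sin^2\phi$, the sequence $h_t$ decreases to
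$$h=\frac2\pi\int_0^1\sqrt{\lambda(q)}\,dq=\frac{4s}\pi\int_0^{\pi/2}\frac{\sin^2\phi\,d\phi}{\sqrt{1-\rho^2\sin^2\phi}}=\frac{4s}\pi\cdot\frac{K-E}{\rho^2}.$$

Fix $t_0$, and apply Theorem 2 with weights $(h_{t_0}/v)^2I$ and $m=\lceil v^{-1/2}\rceil$. The error is at most $v$ on occasions $t\ge t_0$, and the cost is at most $md+(1+1/m)(h_{t_0}/v)\sum_th_t$. Hence $V^{\rm rt}\le h_{t_0}h$. Letting $t_0\to\infty$ gives $V^{\rm rt}\le h^2=U$.

Finally, $\frac4\pi\sin^2\phi\,d\phi$ is a probability measure on $[0,\pi/2]$. The strict form of Jensen's inequality yields
$$h^2<\frac{4s^2}\pi\int_0^{\pi/2}\frac{\sin^2\phi\,d\phi}{1-\rho^2\sin^2\phi}=\frac{2s^2}{\rho^2}\Big(\frac1s-1\Big)=\frac{2s}{1+s}=V_{\rm P}.\qquad∎$$

**Proof of Theorem 4.** Put $\delta=-\log\rho\sim1-\rho$ and $\ell=\log(1/\delta)$.

*Lower bound.* Let $L=1/(\delta\ell)$ and $\theta_j=\max\{0,\,1-\log(1+j)/\log L\}$. Comparison with integrals and (11) give
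$$\|\theta\|^2\le\frac{2L}{\log^2L},\qquad\sum_{j\ge0}(\theta_j-\theta_{j+k})^2\le\frac{k\pi^2}{3\log^2L}.$$
Write $\theta_j-\rho^k\theta_{j+k}=\rho^k(\theta_j-\theta_{j+k})+(1-\rho^k)\theta_j$. We have $k\rho^{2k}/(1-\rho^{2k})\le1/(2\delta)$ and $(1-\rho^k)^2\le1-\rho^{2k}$. The triangle inequality then gives, for all $k\le\infty$,
$$\mathcal E_k\le\frac{\big(\sqrt{\pi^2/(6\delta)}+\sqrt{2L}\big)^2}{\log^2L}=(1+o(1))\frac{\pi^2}{6\delta\ell^2}.$$
Lemma C.1 proves the lower bound.

*Upper bound.* Now take
$$L=\lceil1/\delta\rceil,\qquad b_\infty=\ell^{-1/2},\qquad b_k=\frac{1-b_\infty}{k\sum_{j\le L}1/j}\quad(k\le L).$$
Let $\theta$ minimize $\mathcal F$ subject to $\theta_0=1$. Since $1-\rho^{2k}\le2k\delta$,
$$\mathcal F(\theta)\ge\frac{\|\theta\|^2}{\sqrt\ell}+\frac{1-o(1)}{2\delta\ell}\,\mathcal B_\rho,\qquad\mathcal B_\rho:=\sum_{0\le i<j\le L}\frac{(\theta_i-\rho^{j-i}\theta_j)^2}{(j-i)^2}.\tag{14}$$
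By Lemma C.2, it suffices to show that $\mathcal F(\theta)\ge(1-o(1))\pi^2/(6\delta\ell^2)$. As $\pi^2/6<2$, we may assume $\mathcal F(\theta)\le2/(\delta\ell^2)$. Then (14) gives $\delta\|\theta\|^2\le2\ell^{-3/2}$ and $\mathcal B_\rho=O(1/\ell)$.

Since $(1-\rho^k)/k\le\delta$, the triangle inequality gives
$$\big|\sqrt{\mathcal B_\rho}-\sqrt{\mathcal B(\theta)}\big|\le\delta\sqrt L\,\|\theta\|=O(\ell^{-3/4}).$$
Thus $\mathcal B(\theta)\to0$ and $\|\theta\|^2=o(L)$. Lemma C.3 and the last display yield $\mathcal B_\rho\ge(1-o(1))\pi^2/(3\ell)$. Substituting this in (14) gives the required bound on $\mathcal F(\theta)$.

Finally, $K\sim\ell/2$ as $\rho\to1$. Corollary 3.1 therefore gives $V\sim2\delta\ell^2/\pi^2$, and so $V^{\rm rt}/V\to3$. ∎
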